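# A SHORT PROOF THAT POSITIVE SEMIDEFINITE LINEAR COMPLEMENTARITY PROBLEMS ARE SOLVABLE IN POLYNOMIAL TIME

Claude

*Autonomous unpublished manuscript*

**Abstract**

Adler, McLean and Provan showed that the ellipsoid method processes a linear complementarity problem of order $n$, with positive semidefinite matrix and integer data of size $L$, in $99n(n+1)L$ steps of exact real arithmetic. We give a short proof, with 9 in place of 99, based on a single rounding lemma. The same lemma yields a self-contained proof of polynomial time in the bit model that needs no ellipsoids: $O(\sqrt n\,L)$ rounded Newton steps from the vector of ones, followed by Gaussian elimination, produce an exact solution or show that there is none. No artificial problem, feasible starting point or linear programming subroutine is used.

**Key Words:** linear complementarity, convex quadratic programming, ellipsoid method, Newton's method, polynomial time.

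---

Let $M$ be an $n\times n$ integer matrix and $q$ an integer $n$-vector. The linear complementarity problem asks for a vector $z$ with

$$\text{LCP}\qquad z\ge 0,\qquad Mz+q\ge 0,\qquad z^T(Mz+q)=0 .$$

Rational data are covered by clearing denominators. We assume throughout that $M$ is positive semidefinite, meaning that $x^TMx\ge0$ for all $x$. Symmetry is not assumed.

This class contains convex quadratic programming. If $Q$ is symmetric and positive semidefinite, the Kuhn-Tucker conditions for minimizing $\frac12x^TQx+f^Tx$ subject to $Hx+b\ge0$, $x\ge0$ form the LCP with

$$M=\begin{bmatrix}Q&-H^T\\ H&0\end{bmatrix},\qquad q=\begin{bmatrix}f\\ b\end{bmatrix}.$$

Adler, McLean and Provan [1] proved that the ellipsoid method of Shor [15] and Khachian [8] solves LCP, or shows it to be unsolvable, in polynomially many steps. For convex quadratic programs, polynomial solvability is due to Kozlov, Tarasov and Khachian [10]. The first interior point proof for LCP is that of Kojima, Mizuno and Yoshise [9].

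We prove both assertions of [1]: the bound on the number of ellipsoid steps (Theorem 1) and solvability in polynomial time (Theorem 2). The two proofs share Lemma 1 and are otherwise independent. A reader who wants only polynomial time needs only Lemmas 1 and 4. Beyond elementary linear algebra, the one result we quote is that Gaussian elimination on a rational matrix takes polynomial time [5]. The sources of the ingredients, and a comparison with earlier proofs, follow Theorem 2.

Put

$$P=\prod_{i,j}(|m_{ij}|+1)\prod_j(|q_j|+1),\qquad N=2nP,\qquad L=\log_2N .$$

This $L$ is the measure of size used in [1]. The absolute values of all entries of $M$ and $q$ sum to at most $P$. We write $e$ for the vector of ones, and $\|\cdot\|$ for the Euclidean norm and its operator norm. Call $x$ a *near-solution* if

$$\bigl|\min\bigl(x_i,\,(Mx+q)_i\bigr)\bigr|<1/N,\qquad i=1,\dots,n .$$

Every solution of LCP is a near-solution, but a near-solution need not satisfy the linear constraints.

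The algorithm of [1] searches for a point satisfying

$$x^T(Mx+q)<N^{-3},\qquad -N^{-4}e<x<Ne,\qquad -N^{-4}e<Mx+q<Ne. \tag{1}$$

Each of these inequalities has the form $g(x)<0$ with $g$ convex. The algorithm maintains an ellipsoid $E_k=\{x:(x-x_k)^TA_k^{-1}(x-x_k)\le1\}$, beginning with $x_0=0$ and $A_0=N^2I$. It stops if $x_k$ satisfies (1). Otherwise it chooses an inequality with $g(x_k)\ge0$ and puts $a=\nabla g(x_k)$. By convexity, every solution $x$ of (1) satisfies

$$a^T(x-x_k)\le g(x)-g(x_k)<0. \tag{2}$$

If $a=0$, then (1) has no solution and the algorithm stops. If not, it takes the step

$$x_{k+1}=x_k-\frac1{n+1}\frac{A_ka}{\sqrt{a^TA_ka}},\qquad A_{k+1}=\frac{n^2}{n^2-1}\left[A_k-\frac2{n+1}\frac{(A_ka)(A_ka)^T}{a^TA_ka}\right].$$

For $n=1$, take $A_{k+1}=A_k/4$.

Two details differ from the printed text of [1]. The gradient of the quadratic constraint is $(M+M^T)x+q$, which agrees with the printed $2Mx+q$ when $M$ is symmetric. Also, the exponent in $A_0=2^{2L}I$ is printed there as $2^L$. Our reading is consistent with the estimate of the initial volume used in that paper.

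Three lemmas are needed. Their proofs are in the appendix.

**Lemma 1.** If there is a near-solution, then LCP has a solution $z$ such that all coordinates of $z$ and $Mz+q$ are at most $P$. It is obtained from the near-solution by $O(n)$ Gaussian eliminations, in polynomial time if the near-solution is rational.

**Lemma 2.** Every solution of (1) is a near-solution. If LCP is solvable, then (1) holds throughout some ball of radius $N^{-5}$ contained in $E_0$.

**Lemma 3.** The ellipsoid $E_{k+1}$ contains $\{x\in E_k:a^T(x-x_k)\le0\}$, and its volume is less than $\exp\bigl(-\frac1{2(n+1)}\bigr)$ times that of $E_k$.

**Theorem 1.** Let $M$ and $q$ be integral, with $M$ positive semidefinite. System (1) is solvable if and only if LCP is. In that case the ellipsoid algorithm, run in exact arithmetic, finds a solution of (1) in fewer than $9n(n+1)L$ steps, and $O(n)$ Gaussian eliminations convert it into a solution of LCP.

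**Proof.** The equivalence and the conversion follow from Lemmas 1 and 2. Suppose that LCP is solvable and that $K$ steps have been taken. By (2) and Lemma 3, the ball of Lemma 2 lies in $E_K$. Since $E_0$ is a ball of radius $N$, comparison of volumes gives

$$N^{-6n}\le\exp\Bigl(-\frac K{2(n+1)}\Bigr).$$

Hence $K\le(12\ln2)\,n(n+1)L<9n(n+1)L$. ∎

Like the theorem of [1], this counts steps that involve square roots. A bound on bit operations would require a further analysis of rounded ellipsoids, as in [7]. We can instead find a near-solution directly.

Put $c=q/N$. For $x\in R^n$ and $t>0$, write $X=\operatorname{diag}(x)$ and

$$y(x,t)=x+t(Mx+c),\qquad r(x,t)=e-Xy(x,t).$$

Call the pair $(x,t)$ *centered* if $x>0$ and $\|r(x,t)\|\le\frac14$. The summand $x$ in $y(x,t)$ does three jobs. It makes $(e,t)$ centered for small $t$, it keeps centered points bounded when LCP is solvable, and it removes any need for $Mx+c$ to be positive.

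Fix $\theta=1/(30\lceil\sqrt n\,\rceil)$ and $\delta=1/(64N^6)$. A *Newton step* from $(x,t)$ sets $t'=(1+\theta)t$ and solves

$$(I+X^2+t'XMX)\,p=r(x,t'). \tag{3}$$

It returns $(\hat x,t')$, where $\hat x$ is $x+Xp$ with each coordinate rounded up to a multiple of $\delta$. The matrix in (3) has a positive definite quadratic form, so the step is always defined.

**Lemma 4.** Suppose that LCP is solvable and $(x,t)$ is centered. Then $\|x\|\le2\sqrt n$. If also $t<N^5$, the Newton step returns a centered pair.

**Theorem 2.** Let $M$ and $q$ be integral, with $M$ positive semidefinite. With at most $30\lceil\sqrt n\,\rceil\lceil6L+1\rceil$ Newton steps and $O(n)$ further Gaussian eliminations, one can find an exact solution of LCP or determine that none exists. The number of bit operations is polynomial in $n$ and $L$.

**Proof.** Start from $x=e$, $t=1/(2N)$, and take Newton steps until $t\ge N^5$. Since $t$ at least doubles in every $1/\theta$ steps, the stated number suffices. Report that there is no solution if $\|x\|^2>4n$ at any stage, or if the final $Nx$ is not a near-solution. Otherwise apply Lemma 1 to $Nx$.

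We must check that a solvable problem is never rejected. The starting pair is centered because $\|r(e,t)\|=t\|Me+c\|\le P/(2N)\le\frac14$. By Lemma 4, every pair is centered and has $\|x\|\le2\sqrt n\le N$. For the last pair, put

$$y=y(x,t),\qquad \xi=Nx,\qquad \eta=M\xi+q=N(y-x)/t .$$

Since $x>0$, $\frac34\le x_iy_i\le\frac54$ and $t\ge N^5$, we have

$$\xi_i>0,\qquad \eta_i>-N^{-3},\qquad \xi_i\eta_i\le\tfrac54N^{-3}<N^{-2}.$$

Thus $\xi$ is a near-solution.

Whether or not LCP is solvable, each $x$ used in (3) has norm at most $N$ and coordinates that are multiples of $\delta$. After $k$ steps, $t=(1+\theta)^k/(2N)$. Every system (3) therefore has data of polynomial length and is solved in polynomial time. ∎

In particular, for a convex quadratic program with rational data, one can find an exact optimum, or determine that there is none, in polynomial time.

We close with three remarks on earlier work.

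First, Lemma 1 combines Carathéodory's reduction with the integrality argument of Gács and Lovász [6], which also appears in [1]. Passing from an approximate solution to a basic one is a familiar final step, used for example in [9]. In the form given here it assumes neither feasibility nor solvability. One argument therefore supplies the size bound, the test for solvability and the exact solution, and it replaces the first two lemmas of [1].

Second, Lemma 3 is the classical estimate [6], [8], included for completeness. Inscribing a small ball is also a standard device (see [2], [7]). Here it replaces the simplex and the roots of quadratics in the third lemma of [1]. Other ellipsoid treatments of LCP are in Chung and Murty [3] and in [12, Chapter 8].

Third, the simplest earlier analysis that we know is the basic method of Ma, Végh and Vladu [11], whose concern is the wider class of sufficient matrices. The form of the step (3), and the identity that makes the new residual a vector of squares, appear in Section 3.1 of that paper; compare the primal method of Roos and Vial [14] for linear programs. The iterates in [11] are strictly feasible, so initialization and recovery of a solution need a separate section, and Theorem 1.2 there also calls a linear programming algorithm. The method of [9] is started through an artificial problem.

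Regularized central paths were studied by Zhao and Li [16]. Cummins, Santamaria and O'Donoghue [4] apply the same regularization as ours to a nonlinear homogeneous embedding, where the path has a known starting point and lies on a sphere. We apply it to LCP itself and bound the iterates by comparison with a solution, as is customary for infeasible-start methods such as [13].

Our contribution is this combination. The initialization shrinks to one inequality, and the embedding, the existence of a central path and the appeal to linear programming all drop out of the proof.

## APPENDIX

**Lemma 1.** A near-solution yields, by $O(n)$ Gaussian eliminations, a solution $z$ of LCP with $z\le Pe$ and $Mz+q\le Pe$. For a rational near-solution this takes polynomial time.

**Proof.** Let $C=[-M\ \ I]$. Any determinant formed from $n$ columns of $[C\ \ q]$ is an integer of absolute value at most

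$$\prod_i\Bigl(1+|q_i|+\sum_j|m_{ij}|\Bigr)\le P .$$

Let $x$ be a near-solution. Write the $2n$-vector $(x,Mx+q)$ as $v+h$, where $h$ keeps the coordinates of absolute value less than $1/N$ and $v$ keeps the others. Then

$$Cv+Ch=q,\qquad v\ge0,\qquad v_iv_{n+i}=0\ \ (i=1,\dots,n),\qquad \sum_j|h_j|<\frac{2n}N=\frac1P. \tag{4}$$

While the columns of $C$ on the support of $v$ are dependent, choose a vector $d$ that vanishes off this support, satisfies $Cd=0$, and has a positive coordinate. Replace $v$ by $v-\lambda d$, where $\lambda=\min\{v_j/d_j:d_j>0\}$. This preserves (4) and shrinks the support, so it happens at most $n$ times.

Extend the remaining columns to a basis $B$ chosen from the columns of $C$. Let $u$ be the corresponding basic solution of $Cu=q$, and put $D=|\det B|$. Both $u$ and $v$ vanish off the basis, and on it

$$Du_B=DB^{-1}q,\qquad Du_B-Dv_B=(DB^{-1}C)\,h .$$

By Cramer's rule, the entries of $DB^{-1}q$ and $DB^{-1}C$ are integers of absolute value at most $P$. Hence each $Du_j$ is an integer with $|Du_j|\le P$ and, by (4), $|Du_j-Dv_j|<1$.

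An integer at distance less than 1 from a nonnegative number is nonnegative, and an integer at distance less than 1 from zero is zero. So $0\le u_j\le P$, and $u_j=0$ whenever $v_j=0$. Since $Cu=q$, we have $u=(z,Mz+q)$ for some $z$, and this $z$ is the required solution.

For the running time, Cramer's rule lets us take each $d$ integral with entries at most $P$ in absolute value. Each replacement then multiplies a common denominator of $v$ by at most $P$, and its largest coordinate by at most $P+1$. All numbers therefore keep polynomial length. ∎

**Lemma 2.** Every solution of (1) is a near-solution. If LCP is solvable, then (1) holds throughout some ball of radius $N^{-5}$ contained in $E_0$.

**Proof.** If $x$ satisfies (1), the $n$ products $x_i(Mx+q)_i$ all exceed $-N^{-3}$, and their sum is less than $N^{-3}$. Each is therefore less than $nN^{-3}<N^{-2}$. So the smaller factor of each product lies strictly between $-N^{-4}$ and $1/N$.

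If LCP is solvable, take $z$ from Lemma 1 and put $w=Mz+q$. Then $\|z\|$, $\|w\|$ and $\|M\|$ are at most $N/2$. Let $\|d\|\le N^{-5}$. Both $d$ and $Md$ have norm at most $\frac12N^{-4}$, so $z+d$ lies in $E_0$ and satisfies the linear inequalities of (1). Finally,

$$(z+d)^T(w+Md)=d^Tw+(z+d)^TMd\le\tfrac12N^{-4}\bigl(\tfrac12N+N\bigr)<N^{-3}.\qquad ∎$$

**Lemma 3.** The ellipsoid $E_{k+1}$ contains $\{x\in E_k:a^T(x-x_k)\le0\}$, and its volume is less than $\exp\bigl(-\frac1{2(n+1)}\bigr)$ times that of $E_k$.

**Proof.** For $n=1$ the step bisects an interval. For $n\ge2$, substitute $x=x_k+Tu$, where $TT^T=A_k$ and $T^Ta$ is a negative multiple of the first unit vector. The half-ellipsoid becomes $\{u:\|u\|\le1,\ u_1\ge0\}$. The new ellipsoid has center $(\frac1{n+1},0,\dots,0)$, first semi-axis $n/(n+1)$, and other semi-axes $n/\sqrt{n^2-1}$. Its defining inequality expands to

$$(n^2-1)(\|u\|^2-1)+2(n+1)\,u_1(u_1-1)\le0,$$

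which holds on the half-ball. The ratio of volumes is

$$\Bigl(1-\frac1{n+1}\Bigr)\Bigl(1+\frac1{n^2-1}\Bigr)^{(n-1)/2}<\exp\Bigl(-\frac1{n+1}+\frac1{2(n+1)}\Bigr).\qquad ∎$$

**Lemma 4.** Suppose that LCP is solvable and $(x,t)$ is centered. Then $\|x\|\le2\sqrt n$. If also $t<N^5$, the Newton step returns a centered pair.

**Proof.** Put $y=y(x,t)$. Then $\frac34\le x_iy_i\le\frac54$, so $y>0$. Let $z$ be $1/N$ times the solution given by Lemma 1, and put $w=Mz+c$. Then $z\ge0$, $w\ge0$, $z^Tw=0$ and $\|z\|\le1$. Because $M$ is positive semidefinite,

$$(x-z)^T(Mx+c)\ge(x-z)^Tw=x^Tw\ge0 .$$

Therefore

$$\|x\|(\|x\|-1)\le(x-z)^Tx\le(x-z)^Ty\le x^Ty\le\tfrac54n,$$

which forces $\|x\|\le2\sqrt n$.

Now consider the step. From the definition of $r$,

$$r(x,t')=(1+\theta)\,r(x,t)-\theta e+\theta Xx .$$

Put $s=(\|p\|^2+\|Xp\|^2)^{1/2}$. Multiplying (3) by $p^T$ and using $(Xp)^TM(Xp)\ge0$ gives

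$$s^2\le(1+\theta)\,p^Tr(x,t)-\theta\,p^Te+\theta\,(Xp)^Tx\le s\Bigl(\frac{1+\theta}4+3\theta\sqrt n\Bigr)\le\frac38\,s .$$

Hence $s\le\frac38$, and $x'=X(e+p)$ is positive. By (3),

$$Xy(x',t')=Xy(x,t')+(X^2+t'XMX)\,p=e-p .$$

Multiplying the $i$th coordinate by $1+p_i$ shows that $r_i(x',t')=p_i^2$. So $\|r(x',t')\|\le\|p\|^2\le\frac9{64}$.

It remains to account for rounding. Write $\hat x=x'+d$ with $0\le d\le\delta e$, so that $\hat x>0$, and put $G=I+t'M$. Both $\|x'\|$ and $\|\hat x\|$ are at most $3\sqrt n$. Since $t<N^5$, both $\|G\|$ and $\|t'c\|$ are at most $2PN^5$. Hence

$$r(x',t')-r(\hat x,t')=\operatorname{diag}(d)\,(G\hat x+t'c)+\operatorname{diag}(x')\,Gd$$

has norm at most

$$\delta\sqrt n\cdot2PN^5\,(6\sqrt n+1)\le7N^6\delta=\tfrac7{64}.$$

Thus $\|r(\hat x,t')\|\le\frac9{64}+\frac7{64}=\frac14$. ∎
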